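# Achieving Distributed Prescribed-Time Convex Optimization with the Least Generator Gain in a Cascade Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the time-varying gain can be in the cascade design of Zuo, Zhu, Wang, Chen and Song for distributed prescribed-time convex optimization (DPTCO). Their proportional-integral trajectory generator is kept, while the local tracking controllers are arbitrary. The agents are perturbed chains of $m$ integrators on an undirected connected graph. The objectives are $\rho$-strongly convex with $\varrho$-Lipschitz gradients of Hölder class $C^r$, where $\rho<\varrho$, $\varrho\ge2$ and $r\ge1$. We compute the exact worst-case rate $\lambda^*$ of the generator. We then prove that the optimum can always be reached at time $T$ with bounded states and inputs if and only if the integral of the gain up to time $t$ is at least $\frac{m}{r\lambda^*}\ln\frac1{T-t}-O(1)$. For the gain $k/(T-t)$ this reads $k\ge m/(r\lambda^*)$, and every $k>0$ suffices for infinitely differentiable objectives. For $\rho=1$, trackers that are linear in the reference have the critical value $m/(\sqrt{2r-1}\,\lambda^*)$ instead.

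## I. Introduction

In distributed convex optimization, networked agents minimize a sum of private objective functions by exchanging information with their neighbors [2]. In continuous time this can be done by proportional-integral (PI) dynamics [3], [4]. When the agents are physical systems, such dynamics serve as a trajectory generator, and a local controller makes each agent track the resulting reference.

Prescribed-time control [5] imposes a deadline $T$ through gains that grow with $\mu=1/(T-t)$. Zuo, Zhu, Wang, Chen and Song [1] combined these ideas for distributed prescribed-time convex optimization (DPTCO) of high-order agents; see also [6]. Their trackers use no higher derivatives of the reference. In exchange, the generator gain must satisfy a differential inequality and dominate the tracker gain by a factor that depends on the graph and the objectives. These conditions are only sufficient.

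Existing converse results concern other aspects of the problem. Sensitivity to noise is studied in [7]. In [8], a gain envelope is shown to permit exact regulation precisely when its integral diverges. That result does not say how fast the integral must diverge when an agent with bounded input has to reach an unknown optimum. For the PI dynamics, [1] and [4] give Lyapunov bounds on the rate, and [4] computes it for identity Hessians. Exact worst-case rates of discrete-time gradient tracking are obtained in [9].

In this paper, we keep the generator of [1] and determine exactly which gains admit a successful tracker. The results hold under Assumptions II.1–II.3, which include the restriction $\varrho\ge2$ on the Lipschitz constant. The contributions are as follows.

First, we find the worst-case rate $\lambda^*$ of the generator in closed form. Quadratic objectives are the slowest. The proof uses a Lyapunov function of Lur'e–Popov type, in the spirit of [10], in which the objective enters with a negative sign.

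Second, we give a necessary and sufficient condition on the gain, including the borderline case. For the objective class of [1] and the gain $k\mu$, it is $k\ge m/\lambda^*$. Gradients of class $C^r$ divide this value by exactly $r$. Our tracker extrapolates the agent's own reference. It builds on the Shanks transformation [11], its regularized form [12], and final-value computation in linear consensus [13]. The converse adapts the indistinguishability arguments of [14], [15] and applies to discontinuous trackers with unlimited gain and memory.

Third, we show that linear trackers cannot take full advantage of smoothness. When the strong convexity constant is $1$, the factor $r$ becomes exactly $\sqrt{2r-1}$. A Bessel kernel attains this factor, and a harmonic measure estimate shows that no linear tracker does better.

Section II formulates the problem, and Section III states the gain condition. Section IV analyzes the generator. Sections V and VI treat general and linear trackers, respectively. Section VII gives examples and Section VIII concludes. Longer proofs are in the appendix.

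## II. Notations and Problem Formulation

### A. Notations

The initial time is $0$, $\mathcal T_p=[0,T)$ and $\mu(t)=1/(T-t)$. The graph has $N\ge2$ nodes and Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. We write $\bar{\mathcal L}=\mathcal L\otimes I_n$.

For real $r\ge1$, a map is of class $C^r$ if its derivatives of order $\lceil r\rceil-1$ exist and are locally Hölder with exponent $r+1-\lceil r\rceil$. In particular, $r=1$ means locally Lipschitz. Unless stated otherwise, constants $C$ and $O(\cdot)$ may depend on the problem instance but not on time.

### B. Problem Formulation

Agent $i$ has the dynamics
$$\dot x^i_q=x^i_{q+1}+\varphi^i_q(t,x^i),\quad q=1,\dots,m,\qquad x^i_{m+1}=u^i,\quad y^i=x^i_1, \tag{1}$$
with $x^i_q\in\mathbb R^n$, and a private objective $f^i:\mathbb R^n\to\mathbb R$. Let $z^*$ minimize $\sum_if^i$.

**Assumption II.1.** The graph is undirected and connected.

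**Assumption II.2.** Each $f^i$ is $\rho$-strongly convex with $\varrho$-Lipschitz gradient, where $0<\rho<\varrho$ and $\varrho\ge2$.

**Assumption II.3.** Each $\varphi_q^i$ is piecewise continuous in $t$ and locally Lipschitz in $x^i$. For an unknown constant $\Theta$,
$$\|\varphi^i_q\|\le\Theta\textstyle\sum_{l=2}^q\|x^i_l\|\quad(q<m),\qquad \|\varphi^i_m\|\le\Theta\big(1+\sum_{l=2}^m\|x^i_l\|\big).$$

This covers the chain-integrator agents of [1], and its strict-feedback agents under the linear growth bound adopted there. An agent is *nominal* if all $\varphi^i_q$ vanish.

Let $\mathcal F_r$ be the set of tuples $(f^1,\dots,f^N)$ that satisfy Assumption II.2 and have gradients of class $C^r$. Put $\mathcal F_\infty=\bigcap_r\mathcal F_r$. The class studied in [1] is $\mathcal F_1$.

With $F(\varpi)=\sum_if^i(\varpi^i)$ and a gain $\alpha\in\mathcal K_\infty$, the generator of [1] is
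$$\dot\varpi=-\alpha(\mu)\big(\bar{\mathcal L}\varpi+\nabla F(\varpi)+p\big),\qquad \dot p=\alpha(\mu)\bar{\mathcal L}\varpi,\qquad \textstyle\sum_ip^i(0)=0. \tag{2}$$
Its state $\zeta=(\varpi,p)$ has the equilibrium $\zeta^*=(1_N\otimes z^*,p^*)$, where $p^*=-\nabla F(1_N\otimes z^*)$. Define
$$\tau(t)=\int_0^t\alpha(\mu(s))\,ds,\qquad \underline k=\liminf_{t\to T}\frac{\tau(t)}{\ln\mu(t)}.$$
In the variable $\tau$, system (2) is autonomous. We regard its solutions as functions of $\tau\in[0,\infty)$, and a prime on a signal denotes $d/d\tau$.

**Definition II.1.** A *tracker* determines $u^i(t)$ from $f^i$ and the histories of $\zeta$ and $x^i$ on $[0,t]$, in such a way that closed-loop solutions are unique. It may depend on the graph and on $\alpha,T,m,r,\rho,\varrho$. It *solves DPTCO on $\mathcal F_r$* if, for all objectives in $\mathcal F_r$, all agents (1) and all initial states, $x^i$ and $u^i$ are defined and bounded on $\mathcal T_p$ and $y^i(t)\to z^*$ as $t\to T$.

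Thus the agents communicate only through the generator, as in [1]. The trackers constructed below use only $\varpi^i$ and $x^i$. Assumptions II.1–II.3 are in force throughout.

## III. An Exact Gain Condition for the Cascade Design

### A. Reduction to a Prediction Problem

The next two lemmas show that a tracker succeeds exactly when it can estimate $z^*$ with error $O(\mu^{-m})$. We omit the superscript $i$.

**Lemma III.1.** Suppose a nominal agent has bounded $x$ and $u$, and $y(t)\to z^*$. Then
$$Z(t):=\sum_{q=1}^m\frac{(T-t)^{q-1}}{(q-1)!}x_q(t)\quad\text{satisfies}\quad\sup_{\mathcal T_p}\mu^m\|Z-z^*\|<\infty.$$

**Proof:** We have $\dot Z=(T-t)^{m-1}u/(m-1)!$ and $Z(t)\to z^*$. Integrate over $[t,T)$. ∎

For the converse we use standard linear time-varying feedback, cf. [5], [16]. Let $\Lambda_0$ have diagonal $(m,m-1,\dots,1)$, ones on the superdiagonal and zeros elsewhere. By pole placement, choose $\kappa_1,\dots,\kappa_m$ so that subtracting them from the last row of $\Lambda_0$ gives a Hurwitz matrix $\Lambda$. For an estimate $\hat z(t)$, set
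$$u=-\kappa_1\mu^m(x_1-\hat z)-\sum_{q=2}^m\kappa_q\mu^{m+1-q}x_q. \tag{3}$$

**Lemma III.2.** If $\hat z$ is piecewise continuous and $\sup_{\mathcal T_p}\mu^m\|\hat z-z^*\|<\infty$, then (1) and (3) give bounded $x$ and $u$, and $y-z^*=O(\mu^{-m})$.

**Proof:** Put $\omega_1=\mu^m(x_1-z^*)$ and $\omega_q=\mu^{m+1-q}x_q$ for $q\ge2$. Then
$$u=-\textstyle\sum_q\kappa_q\omega_q+\kappa_1\mu^m(\hat z-z^*).$$
For $2\le l\le q$ we have $\mu^{m+1-q}\|x_l\|\le T^{q-l}\|\omega_l\|$. Hence $\dot\omega=\mu(\Lambda\otimes I_n)\omega+R$ with $\|R\|\le C\|\omega\|+C\mu$. A quadratic Lyapunov function $W$ for $\Lambda\otimes I_n$ then satisfies $\dot W\le-(c\mu-C)W+C\mu$ for some $c>0$. So $\omega$ exists on $\mathcal T_p$ and is bounded. ∎

### B. A Necessary and Sufficient Condition

Let $\nu$ be the smaller root of $P(s)=s^2-(\lambda_2+\varrho)s+\lambda_2$, and define
$$\lambda^*=\min\{\rho,\nu\},\qquad \nu=\tfrac12\Big(\lambda_2+\varrho-\sqrt{(\lambda_2+\varrho)^2-4\lambda_2}\Big). \tag{4}$$
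Since $P(0)>0$, $P(1)<0$ and $P(\lambda_2)<0$, we have $0<\nu<\min\{1,\lambda_2\}$. The gain condition is
$$\mathbf{GC}_r:\qquad \sup_{t\in\mathcal T_p}\ \mu(t)^m\,e^{-r\lambda^*\tau(t)}<\infty.$$

**Theorem III.1.** Consider (1) and (2) under Assumptions II.1–II.3. For $1\le r<\infty$, some tracker solves DPTCO on $\mathcal F_r$ if and only if $\mathbf{GC}_r$ holds. Some tracker solves DPTCO on $\mathcal F_\infty$ if and only if $\underline k>0$.

**Proof:** The inequality $\underline k>0$ holds exactly when $\mathbf{GC}_r$ holds for some finite $r$. Sufficiency is therefore Theorem V.1, and necessity is Theorem V.2. ∎

**Remark III.1.** The condition involves only the integral of the gain, so no differential inequality on $\alpha$ is needed. For $\alpha(\mu)=k\mu$ one has $\tau=k\ln(T\mu)$, and $\mathbf{GC}_r$ becomes $k\ge m/(r\lambda^*)$.

**Remark III.2.** The framework of [1] also keeps $\dot\zeta$ bounded. For $\alpha(\mu)=k\mu$, Theorem IV.1 gives $\dot\zeta=O(\mu^{1-k\lambda^*})$, and this order is attained. With this extra requirement, the exact condition is $k\ge\max\{1,m/r\}/\lambda^*$. Once $r\ge m$, agents of order $m$ need no more generator gain than single integrators.

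## IV. Worst-Case Rate of Optimum Seeking

Let $e=\zeta-\zeta^*$. It evolves in the subspace on which the $p$-components sum to zero, of dimension $d=(2N-1)n$.

**Theorem IV.1.** Under Assumptions II.1 and II.2, there is $C_0\ge1$, depending only on the graph, $\rho$ and $\varrho$, such that
$$\|e(\tau)\|\le C_0e^{-\lambda^*\tau}\|e(0)\|,\qquad\tau\ge0.$$
Some quadratic objectives in $\mathcal F_\infty$ admit a nonzero solution $e(\tau)=e^{-\lambda^*\tau}e(0)$.

Smoothness does not improve this rate. It does make the reference nearly the output of a linear system, by Carleman's embedding [17]. Put $\bar r=\max\{1,\lceil r\rceil-1\}$ and $K_0=\binom{d+\bar r}{\bar r}-1$.

**Lemma IV.1.** For objectives in $\mathcal F_r$, $r<\infty$, and any solution of (2), there are a signal $\mathbf e(\tau)\in\mathbb R^{K_0}$ and constant matrices $\mathbf A,\mathbf C^i$ with
$$\varpi^i=z^*+\mathbf C^i\mathbf e,\qquad \mathbf e'=\mathbf A\mathbf e+O(e^{-r\lambda^*\tau}). \tag{5}$$
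The eigenvalues of $\mathbf A$ have real part at most $-\lambda^*$ and modulus at most $r(2\lambda_N+\varrho+1)$. They are real if $\rho\ge1$.

The agents do not know $\mathbf A$ or $\mathbf C^i$, and the trackers below do not identify them.

## V. DPTCO with General Trackers

### A. An Extrapolating Tracker

Agent $i$ forms vectors $w_0,\dots,w_{2K}$ from its own reference in one of two ways.

**(S) Samples.** Take $K=\lfloor\tau/2\rfloor$ and $w_j=\varpi^i(\tau-j)$.

**(F) Filters.** Fix $K\ge K_0$ and $b>r(2\lambda_N+\varrho+1)$. Take $w_0=\varpi^i$ and $\dot w_j=b\,\alpha(\mu)(w_{j-1}-w_j)$, with arbitrary initial values.

For $c\in\mathbb R^{K+1}$ and $0\le l\le K$, let $s_l(c)=\sum_{j=0}^Kc_jw_{j+l}$. Define
$$H(c)=\mu^{2m}\sum_{l=0}^{K-1}\frac{\|s_{l+1}(c)-s_l(c)\|^2}{l!}+\sum_{j=0}^Kj!\,c_j^2,$$
$$\hat c=\arg\min\Big\{H(c):\ \textstyle\sum_jc_j=1\Big\},\qquad\hat z=s_0(\hat c). \tag{6}$$
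This is a regularized extrapolation in the sense of [12]. The regularization is matched to the accuracy required by Lemma III.2. The factorial weights make the following bound independent of $K$.

**Lemma V.1.** Let $\pi_0,\dots,\pi_{K_0}$ sum to $1$, and pad $\pi$ with zeros. Let $K\ge K_0$ and $\Gamma\ge1$. If
$$\|s_l(\pi)-z^*\|\le E\,\Gamma^l\mu^{-m},\qquad0\le l\le K, \tag{7}$$
then $\|\hat z-z^*\|\le C\mu^{-m}$, where $C$ depends only on $K_0$, $\pi$, $E$ and $\Gamma$.

**Theorem V.1.** Under Assumptions II.1–II.3 and $\mathbf{GC}_r$, the tracker (3), (6), with either (S) or (F), solves DPTCO on $\mathcal F_r$.

**Remark V.1.** Version (F) is finite-dimensional and smooth in the states, so it has the general controller form of [1]. Version (S) stores the past reference but depends only on $m$, $T$ and $\alpha$. For $r=1$, the choice $\hat z=\varpi^i$ already suffices.

### B. Objectives That Defeat Every Tracker

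**Theorem V.2.** Under Assumptions II.1 and II.2, suppose that $r<\infty$ and $\mathbf{GC}_r$ fails, or that $r=\infty$ and $\underline k=0$. Fix any tracker, nominal agents and any initial states. Then the tracker fails for some objectives in $\mathcal F_r$, all but at most one of which are quadratic.

The construction uses a reference that approaches the optimum from one side at rate $\lambda^*$. At time $t$, an interval of length $\delta\approx e^{-\lambda^*\tau(t)}$ next to the optimum is still unexplored. A smooth step of height about $\delta^r$ can be inserted into one gradient there. It moves the optimum by a comparable amount without changing any signal seen so far. The appendix repeats this at infinitely many scales.

## VI. DPTCO with Linear Trackers

**Definition VI.1.** A tracker is *linear* if it does not depend on the objectives and if, for a nominal agent with $x^i(0)=0$, each $x^i(t)$ is a bounded linear function of $\varpi^i|_{[0,t]}$ in the supremum norm.

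This includes linear time-varying controllers driven by $(\varpi^i,x^i)$ from a zero initial state. In particular, it includes the robust controller of [1] when its bounding function $\psi$ is constant.

Put $\beta=r\lambda^*$ and $\chi=(r-1)\lambda^*$. With the Bessel function $J_0$, consider
$$\hat z=\frac{\int_0^\tau J_0\big(\chi\sqrt{\tau^2-s^2}\big)e^{\beta s}\varpi^i(s)\,ds}{\int_0^\tau J_0\big(\chi\sqrt{\tau^2-s^2}\big)e^{\beta s}\,ds}. \tag{8}$$
The denominator tends to infinity with $\tau$. We use $\hat z=\varpi^i$ up to a fixed value of $\tau$ beyond which it exceeds $1$. The kernel comes from a classical transform pair [18, 6.677.6], which also underlies the Kaiser window [19].

**Theorem VI.1.** Under Assumptions II.1–II.3, let $1\le r<\infty$ and
$$k_{\rm lin}=\frac{m}{\sqrt{2r-1}\;\lambda^*}.$$

1. If $\rho\ge1$ and $\underline k>k_{\rm lin}$, the linear tracker (3), (8) solves DPTCO on $\mathcal F_r$.
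2. If $\rho\le1$ and $\underline k<k_{\rm lin}$, no linear tracker solves DPTCO on $\mathcal F_r$.

In particular, $k_{\rm lin}$ is the critical gain for linear trackers when $\rho=1$.

**Remark VI.1.** The case $\rho=1$ is obtained by dividing all objectives by their common strong convexity constant, after which $\varrho$ is the condition number. For $r>1$ one has $\sqrt{2r-1}<r$. There is then a whole interval of gains for which DPTCO is solvable, but only by nonlinear trackers.

## VII. Illustrative Examples

The following values are evaluations of the formulas above.

**Example VII.1.** Take the six-agent ring of [1] with unit weights, so that $\lambda_2=1$. Let $\rho=1$, $\varrho=2$, $m=3$ and $\alpha(\mu)=k\mu$. For gains proportional to $\mu$, the criterion $\mathbf{DC}_1$ of [1] requires $k\ge4m/c^*$. The constant $c^*$ of [1] is $1/22$ here, so $k\ge264$. By (4), $\lambda^*=(3-\sqrt5)/2$, which gives the following critical values of $k$.

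| Objective class | Linear trackers | All trackers |
|---|---|---|
| $\mathcal F_1$ (Lipschitz gradients) | 7.85 | 7.85 |
| $\mathcal F_2$ (locally Lipschitz Hessians) | 4.53 | 3.93 |
| $\mathcal F_5$ | 2.62 | 1.57 |

On a ring of $N$ agents with the other data fixed, the gain required in [1] grows like $N^4$, whereas the critical gain grows like $N^2$.

**Example VII.2.** Take $\alpha(\mu)=\mu$ and version (S) of the tracker. This controller contains no information about the graph, its size or the objectives. It nevertheless solves DPTCO on every undirected connected graph, for all infinitely differentiable, strongly convex objectives with Lipschitz gradients. Indeed, for each instance one can choose $\rho,\varrho$ as in Assumption II.2 and apply Theorem V.1 with $r\ge m/\lambda^*$.

## VIII. Conclusion

For $\varrho\ge2$, the sufficient design criteria for the generator of [1] can be replaced by one necessary and sufficient condition. It links the order of the agents, the smoothness of the objectives and the exact generator rate. For $\rho=1$, linear trackers convert smoothness $r$ into a gain reduction of only $\sqrt{2r-1}$.

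These results concern solvability, and the bounds on the inputs are not optimized. For Lipschitz constants below $2$, the sufficiency statements apply with $\varrho=2$, but the exact threshold is not determined here. The exact linear threshold for $\rho\ne1$ and the borderline case $\underline k=k_{\rm lin}$ for $r>1$ also remain open.

## Appendix

Throughout the appendix, $a=\lambda^*$. Recall that $0<a<1$.

**Proof of Theorem IV.1:** Write $e=(\xi,\eta)$ and $D=\lambda_2(1-a)/a$. Since $a\le\nu$, we have $P(a)\ge0$, that is, $D\ge\varrho-a$. Hence $D>1>a$. With $\varpi^*=1_N\otimes z^*$, put
$$G(\xi)=F(\varpi^*+\xi)-F(\varpi^*)-\nabla F(\varpi^*)^\top\xi-\tfrac a2\|\xi\|^2,\qquad g=\nabla G(\xi).$$
The function $G$ is convex, has a $D$-Lipschitz gradient, and has minimum $G(0)=0$. Therefore
$$\|g\|^2\le D\,\xi^\top g,\qquad \frac{\|g\|^2}{2D}\le G(\xi)\le\frac D2\|\xi\|^2. \tag{9}$$
The error dynamics are
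$$\xi'+a\xi=-\bar{\mathcal L}\xi-g-\eta,\qquad \eta'+a\eta=\bar{\mathcal L}\xi+a\eta=:\upsilon.$$

Let a subscript $l$ denote the component in $\mathbb R^n$ along the $l$-th vector of an orthonormal eigenbasis of $\mathcal L$. Then $\eta_1=0$. All sums in this proof run over $l\ge2$, where $\lambda_l(1-a)\ge aD$. Define
$$E_l=D+\lambda_l-1,\qquad\gamma_l=(D+2\lambda_l-a-2aE_l)/\lambda_l,$$
$$V_1=\frac D2\|\xi\|^2-G(\xi)+\frac12\sum\big(\lambda_l\|\xi_l\|^2+2\xi_l^\top\eta_l+\gamma_l\|\eta_l\|^2\big).$$
Each summand is positive definite, because
$$\lambda_l\gamma_l=D(1-2a)+2\lambda_l(1-a)+a\ge D+a>1.$$
Differentiation gives
$$V_1'+2aV_1=\big[\|g\|^2-(D-a)\xi^\top g-2aG\big]-\sum\big(\lambda_lE_l\|\xi_l\|^2+2aE_l\xi_l^\top\eta_l+(1-a\gamma_l)\|\eta_l\|^2\big).$$
By (9), the square bracket is at most $(1-a/D)(\|g\|^2-D\xi^\top g)\le0$. The $l$-th summand equals
$$\lambda_l^{-1}\Big(E_l\|\upsilon_l\|^2+(1-a)\big(\lambda_l(1-a)-aD\big)\|\eta_l\|^2\Big).$$
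Consequently,
$$V_1'+2aV_1\le-(D-1)\sum\|\upsilon_l\|^2/\lambda_l. \tag{10}$$

The function $V_1$ need not control $\xi_1$. We therefore also use
$$V_0=\tfrac12\|\xi_1\|^2+\tfrac12\sum\big(\|\eta_l\|^2/\lambda_l-\|\xi_l\|^2\big),$$
for which
$$V_0'+2aV_0=-\xi^\top g+\sum\Big(2\xi_l^\top g_l-\frac{\lambda_l(1-a)}a\|\xi_l\|^2+\frac{\|\upsilon_l\|^2}{a\lambda_l}\Big)\le\sum\frac{\|\upsilon_l\|^2}{a\lambda_l}. \tag{11}$$
The inequality uses $2\xi_l^\top g_l-D\|\xi_l\|^2\le\|g_l\|^2/D$ and (9).

Let $V=V_1+\epsilon V_0$, with $0<\epsilon\le a(D-1)$ sufficiently small. By (9), $V$ lies between two positive multiples of $\|e\|^2$ that do not depend on the objectives. By (10) and (11), $V'\le-2aV$. This proves the bound.

For $f^i(z)=\frac h2\|z\|^2$, the generator is linear. Its eigenvalues include $-h$ and the negatives of the roots of $s^2-(\lambda_2+h)s+\lambda_2$. The choice $h=\rho$ gives $-\rho$, and $h=\varrho$ gives $-\nu$. ∎

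**Proof of Lemma IV.1:** For $r=1$, take $\mathbf e=e$ and $\mathbf A=-aI$, and use $e'=O(\|e\|)$ with Theorem IV.1.

For $r>1$, Taylor's theorem expresses $e'$ as a polynomial in $e$ of degree at most $\bar r$, without constant term, plus $O(\|e\|^r)$. Let $A$ be its linear part. Let $\mathbf e$ list the monomials of degrees $1,\dots,\bar r$ in $d$ coordinates of $e$. Differentiate these monomials and absorb all terms of degree above $\bar r$ into $O(\|e\|^r)=O(e^{-ra\tau})$. This gives (5) with a block triangular $\mathbf A$. The eigenvalues of its degree-$q$ diagonal block are sums of $q$ eigenvalues of $A$.

The matrix $A$ is the generator matrix for quadratic objectives with Hessians $\nabla^2f^i(z^*)$. By Theorem IV.1, its eigenvalues have real part at most $-a$. Also $\|A\|\le2\lambda_N+\varrho+1$.

Finally, let $(\xi,\eta)$ be a complex eigenvector of $A$ with eigenvalue $-\sigma$. Then $\xi\ne0$. Eliminating $\eta$ and taking the inner product with $\xi$ gives $\sigma^2-(\ell+h)\sigma+\ell=0$. Here $\ell\ge0$ and $h\ge\rho$ are Rayleigh quotients of $\bar{\mathcal L}$ and $\nabla^2F(\varpi^*)$. If $\rho\ge1$, the discriminant is at least $(\ell-1)^2$, so $\sigma$ is real. ∎

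**Proof of Lemma V.1:** By (7) and minimality,
$$H(\hat c)\le H(\pi)\le4E^2\Gamma^2e^{\Gamma^2}+\textstyle\sum_jj!\,\pi_j^2=:M^2.$$
The first part of $H$ gives $\|s_l(\hat c)-s_0(\hat c)\|\le K_0\sqrt{K_0!}\,M\mu^{-m}$ for $l\le K_0$. The second part and the Cauchy–Schwarz inequality give $\sum_j|\hat c_j|\Gamma^j\le Me^{\Gamma^2/2}$.

Since $\sum_l\pi_ls_l(\hat c)=\sum_j\hat c_js_j(\pi)$, and both weight vectors sum to $1$,
$$\hat z-z^*=\sum_l\pi_l\big(s_0(\hat c)-s_l(\hat c)\big)+\sum_j\hat c_j\big(s_j(\pi)-z^*\big).$$
The two estimates and (7) bound these sums by $C\mu^{-m}$. ∎

**Proof of Theorem V.1:** Condition $\mathbf{GC}_r$ gives $e^{-ra\tau}=O(\mu^{-m})$ and $\tau(t)\to\infty$. The estimate $\hat z$ is piecewise continuous and bounded on compact subintervals of $\mathcal T_p$. By Lemmas III.2 and V.1, it suffices to verify (7) for large $\tau$.

Put $B=e^{-\mathbf A}$ for (S) and $B=b(bI+\mathbf A)^{-1}$ for (F). By Lemma IV.1, $B$ is well defined and $1$ is not an eigenvalue of it. Let $\pi_j$ be the coefficients of $\det(sI-B)/\det(I-B)$. They sum to $1$, and $\sum_j\pi_jB^j=0$ by the Cayley–Hamilton theorem.

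For (S), integrating (5) gives
$$\mathbf e(s-j)=B^j\mathbf e(s)+O(e^{-ras}),\qquad 0\le j\le K_0\le s.$$
Once $K\ge K_0$, we may take $s=\tau-l$ for every $l\le K$. This yields $s_l(\pi)-z^*=O(e^{-ra(\tau-l)})$, which is (7) with $\Gamma=e^{ra}$.

For (F), let $\epsilon_j=w_j-z^*-\mathbf C^iB^j\mathbf e$. Then $\epsilon_0=0$. Since $b(B^{j-1}-B^j)=B^j\mathbf A$,
$$\epsilon_j'=b(\epsilon_{j-1}-\epsilon_j)+O(e^{-ra\tau}).$$
As $b>ra$, induction gives $\epsilon_j=O(e^{-ra\tau})$ for $j\le2K$. Thus (7) holds with $\Gamma=1$. ∎

**Proof of Theorem V.2:** We may take $n=1$, since further coordinates can be given fixed quadratic objectives and then decouple. Choose $v$ and an agent $j$ with $\mathcal Lv=\lambda_2v$ and $v_j=1$. Put
$$(h,\varsigma)=(\rho,-1)\ \text{ if }\rho\le\nu,\qquad(h,\varsigma)=(\varrho,1)\ \text{ if }\rho>\nu.$$
Let $A$ be the generator matrix when every objective has second derivative $h$. Theorem IV.1 gives $\|e^{A\tau}\|\le C_0e^{-a\tau}$.

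All objectives except $f^j$ will be fixed quadratics with second derivative $h$. Write $z$ for the global optimum. Call $f^j$ *regular* if:

- the tuple of objectives lies in $\mathcal F_\infty$;
- $\nabla f^j$ has slope $h$ on $(-\infty,z+\gamma]$ for some $\gamma>0$;
- $\inf_{\tau\ge0}e^{a\tau}(\varpi^j(\tau)-z)>1$.

*Step 1: A regular quadratic exists.* The linear terms of the quadratics can produce any $z$ and any $p^*$ with zero sum. Take $z=-R$.

If $\rho\le\nu$, take $p^*=0$. The $\varpi^j$-component of $-e^{A\tau}\zeta^*$ is then $Re^{-a\tau}$.

If $\rho>\nu$, let $\bar\nu=\lambda_2+\varrho-\nu>\varrho$ be the other root of $P$, and take $p^*=R(\bar\nu-\nu)v$. That component is then
$$R\big(e^{-\varrho\tau}+e^{-\nu\tau}-e^{-\bar\nu\tau}\big)\ge Re^{-a\tau}.$$

In both cases $e(\tau)=e^{A\tau}\zeta(0)-e^{A\tau}\zeta^*$, so any $R>1+C_0\|\zeta(0)\|$ works.

*Step 2: One hidden step.* Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[\frac12,\infty)$. Given a regular $f^j$, define
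$$\nabla\tilde f^j(x)=\nabla f^j(x)+\varsigma\epsilon\,S\big((z+\delta-x)/\delta\big). \tag{12}$$
We claim that, if $\delta>0$ and $\epsilon/\delta>0$ are sufficiently small, then $\tilde f^j$ is regular and its optimum satisfies
$$\tilde z=z-\frac{\varsigma\epsilon}{Nh},\qquad|\tilde z-z|\le\frac\delta8. \tag{13}$$

The slope changes only on $[z+\delta/2,z+\delta]$, where it becomes $h-\varsigma(\epsilon/\delta)S'$. This lies in $[\rho,\varrho]$ by the choice of $\varsigma$. On $(-\infty,z+\delta/2]$, the sum of the gradients is $Nh(x-z)+\varsigma\epsilon$. This proves (13) and the first two regularity properties.

For the third, let $\Delta=\tilde\zeta-\zeta$. While $e^{-a\tau}\ge\delta$ we have $\varpi^j>z+\delta$, so $\Delta=0$. By Theorem IV.1, there is $U>1$ with $\varpi^j-z\le Ue^{-a\tau}$. At later times, as long as $\varpi^j$ and $\tilde\varpi^j$ stay below $z+\gamma$,
$$\Delta'=A\Delta+\iota(\tau),\qquad\|\iota\|\le\epsilon,$$
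where $\iota$ comes from the added term in (12). Hence $\|\Delta\|\le C_1\epsilon$ with $C_1=C_0/a$. If $U\delta+C_1\epsilon<\gamma$, neither signal reaches $z+\gamma$ again, and this bound holds for all $\tau$.

Require also $C_1\epsilon\le\delta/4$, and define $\tau_1$ by $Ue^{-a\tau_1}=\delta/4$. For $\tau\ge\tau_1$ we have $\tilde\varpi^j\le z+\delta/2$, so $\iota$ is constant. Thus $\Delta$ has a limit $\Delta_\infty$, whose $\varpi^j$-component is $\tilde z-z$, and
$$\|\Delta(\tau)-\Delta_\infty\|\le2C_0C_1\epsilon\,e^{-a(\tau-\tau_1)}=8C_0C_1U\frac\epsilon\delta e^{-a\tau}.$$
This also holds for $\tau<\tau_1$, because the left side is at most $2C_1\epsilon$. The third property therefore persists for small $\epsilon/\delta$.

*Step 3: Infinitely many steps.* Suppose the tracker succeeds on all of $\mathcal F_r$ from the given initial states. Fix an agent $i\ne j$, and let $Z$ be its signal from Lemma III.1. Put $r_l=r$ if $r<\infty$, and $r_l=l$ otherwise. Then $\mathbf{GC}_{r_l}$ fails for every $l\ge1$.

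Start with the regular $f^j_0$ of Step 1. Given a regular $f^j_{l-1}$ with optimum $z_{l-1}$, choose $\theta_l\in(0,2^{-l}]$ so small that Step 2 applies whenever $\delta\le\theta_l$ and $\epsilon/\delta\le\theta_l$. For $l\ge2$, require also $\theta_l\le\min\{\delta_{l-1}/4,\epsilon_{l-1}/5\}$. Since $\mathbf{GC}_{r_l}$ fails, there is $t_l\in\mathcal T_p$ for which
$$\delta_l=\theta_le^{-a\tau(t_l)},\qquad\epsilon_l=\theta_l\delta_l^{r_l}\qquad\text{satisfy}\qquad\epsilon_l\,\mu(t_l)^m\ge l.$$

Let $Z_l$ be the value of $Z(t_l)$ under $f^j_{l-1}$. Take $f^j_l$ to be either $f^j_{l-1}$ or its modification (12) with $(\delta_l,\epsilon_l)$. By (13), one of these choices has an optimum $z_l$ with
$$|z_l-Z_l|\ge\epsilon_l/(2Nh).$$

For each fixed $s\ge1$ and all $l$ with $r_l\ge s$, the $l$-th step has $C^s$ norm at most $C_s\epsilon_l\delta_l^{-s}\le C_s2^{-l}$. Hence $\nabla f^j_l$ converges uniformly to a gradient $\nabla f^j_\infty$ of class $C^r$ with slopes in $[\rho,\varrho]$. The corresponding optimum is $z_\infty=\lim z_l$, and $|z_\infty-z_l|\le\epsilon_l/(4Nh)$.

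By (13) and $\delta_{l+1}\le\delta_l/4$, the points $z_{l-1}+\delta_l$ decrease with $l$. So $\nabla f^j_\infty=\nabla f^j_{l-1}$ on $[z_{l-1}+\delta_l,\infty)$. Under $f^j_{l-1}$, the signal $\varpi^j$ stays in this set up to time $t_l$. Agent $i$ therefore has the same data on $[0,t_l]$ in both problems. Under $f^j_\infty$ it follows that $Z(t_l)=Z_l$, and
$$\mu(t_l)^m|Z(t_l)-z_\infty|\ge\frac l{4Nh}\qquad\text{for all }l.$$
This contradicts Lemma III.1. ∎

**Proof of Theorem VI.1, part 1:** By Lemma IV.1, the eigenvalues $-\sigma$ of $\mathbf A$ are real, with $\sigma\ge a$. Apply variation of constants to (5), integrating from $\infty$ on the generalized eigenspaces with $\sigma<\beta$ and from $0$ on the others. This gives
$$\varpi^i(\tau)-z^*=\sum_{a\le\sigma<\beta}Q_\sigma(\tau)e^{-\sigma\tau}+O\big((1+\tau)^{K_0}e^{-\beta\tau}\big), \tag{14}$$
with finitely many vector polynomials $Q_\sigma$.

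Let $\mathcal B_\tau(w)=\int_0^\tau J_0(\chi\sqrt{\tau^2-s^2})e^{ws}ds$. The identity [18, 6.677.6] states that
$$\int_0^\tau J_0\big(\chi\sqrt{\tau^2-s^2}\big)\cos(\omega s)\,ds=\frac{\sin\big(\tau\sqrt{\chi^2+\omega^2}\big)}{\sqrt{\chi^2+\omega^2}}.$$
By analytic continuation,
$$\mathcal B_\tau(w)+\mathcal B_\tau(-w)=\frac{2\sinh\big(\tau\sqrt{w^2-\chi^2}\big)}{\sqrt{w^2-\chi^2}}.$$
Since $|J_0|\le1$, we have $|\mathcal B_\tau(-\beta)|\le\tau$. The denominator $\mathcal B_\tau(\beta)$ of (8) is therefore asymptotic to $e^{\xi_0\tau}/\xi_0$, where $\xi_0=\sqrt{\beta^2-\chi^2}=a\sqrt{2r-1}$.

Let $\tau\ge1$, and let $w\in\mathbb C$ be within $\tau^{-2}$ of $[0,\chi]$. Then $\operatorname{Re}\sqrt{w^2-\chi^2}=O(1/\tau)$ and $\mathcal B_\tau(-w)=O(\tau)$, so $\mathcal B_\tau(w)=O(\tau)$. Cauchy's estimate gives $\mathcal B_\tau^{(q)}=O(\tau^{1+2q})$ on $[0,\chi]$.

A term $s^qe^{-\sigma s}$ in (14) contributes $\mathcal B^{(q)}_\tau(\beta-\sigma)$ to the numerator of (8), and $\beta-\sigma\in[0,\chi]$. The remainder in (14) also contributes at most a power of $\tau$. Hence $\hat z-z^*=O(\tau^Ce^{-\xi_0\tau})$. This is $O(\mu^{-m})$ when $\underline k\,\xi_0>m$, and Lemma III.2 applies. ∎

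**Proof of Theorem VI.1, part 2:** Suppose a linear tracker solves DPTCO on $\mathcal F_r$. By Theorem V.2, $\tau(t)\to\infty$. Again take $n=1$, keeping any further reference coordinates at zero. Choose $v$ and $i$ with $\mathcal Lv=\lambda_2v$ and $v_i=1$.

For a continuous $\phi$ on $[0,\infty)$, let $\Omega_t(\phi)$ be the value of $Z(t)$ for the nominal agent $i$, started at zero, with reference $\phi(\tau(\cdot))$. It is a bounded linear functional of $\phi|_{[0,\tau(t)]}$. Call $\phi$ *negligible* if $\sup_t\mu^m|\Omega_t(\phi)|<\infty$. Negligible functions form a linear space. By Lemma III.1, this space contains every reference $\varpi^i$ generated by objectives in $\mathcal F_r$ with $z^*=0$. Starting the generator at an equilibrium with $z^*=1$ shows that $\Omega_t(1)\to1$.

*Step 1: Available rates.* Call $\sigma>0$ *available* if
$$h:=\sigma-\ell+\ell/\sigma\in(\rho,\varrho)\quad\text{for }\ell=0\text{ or }\ell=\lambda_2.$$
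Every $\sigma\in(a,2a)$ with $\sigma\ne1$ is available. If $\sigma>\rho$, take $\ell=0$ and use $2a<2\le\varrho$. Otherwise $a=\nu<\sigma<1$, and
$$\lambda_2=\nu(\varrho-\nu)/(1-\nu)>2\nu>\sigma.$$
With $\ell=\lambda_2$ this gives $h=\sigma+(1-\sigma)\lambda_2/\sigma>1\ge\rho$. Moreover, $\sigma(h-\varrho)=P(\sigma)<0$.

*Step 2: Realizing perturbations.* Let $\sigma$ be available. Let $\gamma:\mathbb R\to\mathbb R$ have compact support and $\gamma(0)=0$. Suppose that $\gamma(x)$, $x\gamma'(x)$ and $\int_0^x\gamma(s)s^{-1}ds$ are of class $C^r$. Put $\Psi(x)=x+\epsilon\gamma(x)$, and define $g$ by
$$g(\Psi(x))=\sigma x\Psi'(x)-\ell\Psi(x)+\frac\ell\sigma\int_0^x\frac{\Psi(s)}s\,ds.$$
The right side is $hx$ plus $\epsilon$ times a globally Lipschitz function. For small $\epsilon\ge0$, the function $g$ is therefore well defined, of class $C^r$, and has slopes in $[\rho,\varrho]$. Also $g(0)=0$.

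Let $\mathsf v=1_N$ if $\ell=0$, and $\mathsf v=v$ otherwise. Set $\nabla f^l(z)=\mathsf v_l\,g(z/\mathsf v_l)$, or $\nabla f^l(z)=hz$ if $\mathsf v_l=0$. These objectives lie in $\mathcal F_r$ and have $z^*=0$. With $\phi(\tau)=\Psi(e^{-\sigma\tau})$, substitution shows that
$$\varpi=\phi\,\mathsf v,\qquad p=-\ell\,\mathsf v\int_\tau^\infty\phi(s)\,ds$$
solves (2). Taking $\epsilon=0$ and $\epsilon>0$, we conclude that $e^{-\sigma\tau}$ and $\gamma(e^{-\sigma\tau})$ are negligible.

In particular, smooth functions $\gamma$ equal to $x^q$ on $[0,1]$ show that $e^{-q\sigma\tau}$ is negligible for every integer $q\ge1$. By Step 1,
$$e^{-s\tau}\text{ is negligible for all }s\ge a\text{ outside a countable set.} \tag{15}$$

*Step 3: A uniform bound.* Now let $\beta>ra$ be arbitrary. Choose an available $\sigma$ with $r\sigma<\beta$, and put $M=\lceil r\rceil+1$. Let $X$ be the Banach space of $M$ times continuously differentiable functions on $[0,\infty)$ with
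$$\|\phi\|_X=\max_{q\le M}\sup_{\tau\ge0}e^{\beta\tau}|\phi^{(q)}(\tau)|<\infty.$$
Each $\phi\in X$ equals $\gamma(e^{-\sigma\tau})$, where $\gamma^{(q)}(x)=O(x^{\beta/\sigma-q})$ on $(0,1]$ for $q\le M$. Extend $\gamma$ by zero to $x\le0$, and beyond $1$ with $M$ continuous derivatives and compact support.

For each of the three functions in Step 2, the derivative of order $q\le\lceil r\rceil$ is $O(x^{r-q})$ as $x\downarrow0$. They are thus of class $C^r$, and $\phi$ is negligible. The uniform boundedness principle gives $\mu^m|\Omega_t(\phi)|\le C\|\phi\|_X$.

Extend $\Omega_t$ to complex functions by linearity. Let $\hat\Omega_t(s)$ be its value on $\tau\mapsto e^{-s\tau}$, which is an entire function of $s$. Multiply this exponential by a smooth cutoff that equals $1$ on $[0,\tau(t)]$ and vanishes beyond $\bar\tau=\tau(t)+1$. This does not change $\Omega_t$, so
$$\mu^m|\hat\Omega_t(\beta-w)|\le C(1+|w|)^Me^{\bar\tau\operatorname{Re}w},\qquad\operatorname{Re}w\ge0. \tag{16}$$

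*Step 4: The harmonic measure estimate.* Put $\chi=\beta-a$ and $w(\xi)=\sqrt{\xi^2+\chi^2}$ for $\operatorname{Re}\xi>0$, using the principal branch. This map extends continuously to the imaginary axis. The numbers $w$ and $\xi$ lie in the same closed quadrant, and $(w-\xi)(w+\xi)=\chi^2$. Hence $|w-\xi|\le\chi$. By (16), the analytic function
$$\Phi_t(\xi)=\mu^m\,\hat\Omega_t\big(\beta-w(\xi)\big)\,e^{-\bar\tau\xi}(1+\xi)^{-M}$$
is bounded by $Ce^{\chi\bar\tau}$ on the closed right half-plane.

For almost every real $y$, we have $\sup_t|\Phi_t(\mathrm iy)|<\infty$. For $|y|>\chi$ this follows from (16), since $w(\mathrm iy)$ is imaginary. For $|y|\le\chi$ it follows from (15), since $\beta-w(\mathrm iy)\in[a,\beta]$.

Let $\xi_1=\sqrt{\beta^2-\chi^2}$, so that $w(\xi_1)=\beta$. The Poisson inequality for bounded analytic functions [20, Ch. II] gives
$$\frac{\ln|\Phi_t(\xi_1)|}{\bar\tau}\le\frac1\pi\int_{\mathbb R}\frac{\ln^+|\Phi_t(\mathrm iy)|}{\bar\tau}\,\frac{\xi_1\,dy}{\xi_1^2+y^2}.$$
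By dominated convergence, the right side tends to zero as $t\to T$. Since $\hat\Omega_t(0)\to1$,
$$\ln|\Phi_t(\xi_1)|=m\ln\mu-\xi_1\bar\tau+O(1).$$
Therefore $\underline k\ge m/\xi_1$. Letting $\beta\downarrow ra$ gives $\xi_1\to a\sqrt{2r-1}$, and hence $\underline k\ge k_{\rm lin}$. ∎
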